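# Primal-Dual Splitting for Diffusion Coefficient Estimation from $H^1$ Data: a Sharp Threshold for Global Convergence at Small Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual formulation of Chavent, Kunisch and Roberts estimates a diffusion coefficient $\nu\le a\le\mu$ by minimizing a nonconvex functional with regularization parameter $\beta$ and penalty parameter $\varepsilon$. Its two splitting algorithms were known to converge locally. We assume that $\beta$ is small and that the data lie within a small multiple of $\sqrt\beta$ of attainable data. For $H_0^1$ data we prove that both algorithms converge linearly to the global minimizer from every starting point if
$$\mu-\nu<2\left(\sqrt\nu+\sqrt{\nu+\varepsilon}\right)^2 .$$
For the two-block algorithm the contraction factor depends only on $\nu$, $\mu$ and $\varepsilon$, so it does not deteriorate as $\beta\to0$. Under the reverse strict inequality, global convergence fails on every bounded domain of dimension at least two, for a suitable source and a space of coefficients that are constant on three zones. For arbitrary $\nu$ and $\mu$ we prove linear convergence from an explicit set of starting points. This last result extends to $L^2$ data under regularity assumptions.

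**Key-words:** parameter estimation, primal-dual formulation, alternating minimization, global convergence, laminates

## 1 Introduction

This paper is concerned with splitting algorithms for estimating the coefficient $a$ in
$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$
from a distributed observation $z$ of $u$, under bounds $0<\nu\le a\le\mu$. We ask when these algorithms find the global minimizer without a good initial guess, and how fast.

We begin with the formulations available for this problem. The output least squares functional is in general not convex. Functionals that measure the error in the law $q=-a\nabla u$ go back to Kohn and Vogelius [14]. If the data are inserted for the state, one obtains a convex functional; see Knowles [13]. Chavent, Kunisch and Roberts [4] take an intermediate route. They keep $a$, $u$ and $q$ as independent unknowns and penalize the regularized misfit by the sum of the primal and dual energies, with weight $1/\varepsilon$. The result is convex in $(a,q)$ and in $(u,q)$, but not in all the variables together.

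Theorems 4.1 and 4.2 of [4] establish the convergence of a three-block and a two-block splitting algorithm. They require exact $H_0^1$ data, a small regularization parameter $\beta$, and $\varepsilon\le\bar\varepsilon(\beta)$. Each minimization is confined to a neighborhood of the unknown minimizer, and this neighborhood is assumed to contain the starting point. No rate is given.

Related splitting methods are studied in [15] and [11], the latter with regard to stationarity of the limit. In finite dimension the Kurdyka–Łojasiewicz theory [2] gives convergence to some critical point. In mechanics the functional is known as the modified error in constitutive equation. Aquino and Bonnet [1] show, for time-harmonic elasticity, that its reduced Hessian is asymptotically positive for perturbations supported in the measurement region, in the limit that corresponds to $\varepsilon\to\infty$. Harrach [10] gives a different, globally convergent method for discretized problems with exact data. To our knowledge none of these results decides whether the algorithms of [4] reach the global minimizer for a given $\varepsilon$.

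The answer is governed by the number
$$\theta=\frac{\mu-\nu}{2\left(\sqrt\nu+\sqrt{\nu+\varepsilon}\right)^2}. \tag{1.2}$$
Note that $\theta<1$ for every $\varepsilon>0$ if $\mu\le9\nu$, and for every contrast if $\varepsilon\ge(\mu-\nu)/2$. We remove the neighborhoods from the algorithms and let $\varepsilon$ range over any bounded interval. For small $\beta$, and noise at most a small multiple of $\sqrt\beta$, we prove the following.

- For $H_0^1$ data and $\theta\le\theta_0<1$, both algorithms converge to the global minimizer from every starting point. Each iteration multiplies the excess cost by at most $1-\gamma\varepsilon\beta$ for three blocks and by at most $1-\gamma\varepsilon$ for two blocks. The second factor is independent of $\beta$, the domain, the source and the parameter space (Theorem 4.1).
- For any $\theta$, the same rates hold from an explicit set of starting points. For two blocks and exact data this set contains $u_0=z$. Under regularity assumptions $L^2$ data are covered as well, and the two-block factor is then $1-\gamma\varepsilon\sqrt\beta$ (Theorem 4.2).
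- For $\theta>1$ the first statement is false in every dimension $d\ge2$, already for piecewise constant coefficients (Theorem 5.1).

Several tools are borrowed. Proposition 3.1 is a variational source inequality obtained by the usual compactness argument; compare [5, 6]. The passage from a one-step bound to a linear rate is standard in convex optimization [3, 17]. Proposition 3.3 verifies, on the whole admissible set, a condition of the tangential cone type used in [9, 12]. At $\varepsilon=0$, Strang's bound for symmetrized products [18] would give it for $\mu/\nu<3+2\sqrt2$; we use the pointwise structure of the operators to reach the optimal constant. The counterexample is built from laminates, a classical device in the theory of composites [16].

The functional is reduced to the variable $a$ in §2 and studied for small $\beta$ in §3. The convergence theorems are proved in §4, and §5 examines their optimality.

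## 2 The primal-dual formulation and its reduced functional

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $f\in L^2(\Omega)$. Let $Q$ be a Hilbert space compactly embedded in $L^\infty(\Omega)$, let $a^\sharp\in Q$, and put
$$C=\{a\in Q:\ \nu\le a\le\mu\text{ a.e.}\},\qquad Y_f=\{q\in L^2(\Omega)^d:\ \operatorname{div}q=f\},$$
where $0<\nu<\mu$. The space $X=H_0^1(\Omega)$ carries the scalar product $\int_\Omega\nabla u\cdot\nabla v$. Given a Hilbert space $Z$, an operator $B\in\mathcal L(X,Z)$ and data $z\in Z$, the formulation of [4] is the minimization over $C\times X\times Y_f$ of
$$J(a,u,q)=\frac12|Bu-z|_Z^2+\frac\beta2|a-a^\sharp|_Q^2+\frac1\varepsilon\int_\Omega\Big(\frac a2|\nabla u|^2-fu+\frac{|q|^2}{2a}\Big).$$

We consider two observations.

**(O1)** $Z=X$ and $B$ is the identity.

**(O2)** $Z=L^2(\Omega)$ and $B$ is the injection. In this case $\partial\Omega$ is of class $C^{1,1}$, and $Q$ embeds continuously in $W^{1,\alpha}(\Omega)$ for some $\alpha>d$ with $\alpha\ge2$.

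We assume throughout that
$$|z-B\bar u|_Z\le\delta,$$
where $\bar u$ solves (1.1) for some coefficient in $C$. The coefficients in $C$ that produce $\bar u$ form a closed convex set. Let $\bar a$ be the projection of $a^\sharp$ onto this set, and put $R=|\bar a-a^\sharp|_Q$. Neither identifiability nor a source condition is assumed.

For $b\in L^\infty(\Omega)$ define $A_b\in\mathcal L(X)$ and $F\in X$ by
$$(A_bu,v)_X=\int_\Omega b\,\nabla u\cdot\nabla v,\qquad (F,v)_X=\int_\Omega fv .$$
The solution of (1.1) is $w(a)=A_a^{-1}F$. For fixed $a$, the minimum of $J$ over $X\times Y_f$ is attained exactly at
$$u(a)=(A_a+\varepsilon B^*B)^{-1}(F+\varepsilon B^*z),\qquad q(a)=-a\nabla w(a).$$
Both maps are Lipschitz on $C$. The reduced functional is
$$j(a)=J(a,u(a),q(a))=\Phi(a)+\frac\beta2|a-a^\sharp|_Q^2,$$
where
$$\Phi(a)=\min_{u\in X}\Big\{\frac12|Bu-z|_Z^2+\frac1{2\varepsilon}\int_\Omega a|\nabla(u-w(a))|^2\Big\}. \tag{2.1}$$
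It is smooth on a neighborhood of $C$, and
$$\Phi'(a)h=\frac1{2\varepsilon}\int_\Omega h\left(|\nabla u(a)|^2-|\nabla w(a)|^2\right). \tag{2.2}$$

The following notation lets us treat both observations together.

- In case (O1), let $W=X$, $D_h=A_h$ and $C_1=C$.
- In case (O2), let $W=H^2\cap H_0^1$ with norm $|\Delta p|_{L^2}$, let $D_hp=-\operatorname{div}(h\nabla p)$, and let $C_1=\{a\in C:|a-a^\sharp|_Q\le R+2\}$.

In both cases
$$(D_hp,Bv)_Z=(A_hp,v)_X\qquad\text{for }h\in Q,\ p\in W,\ v\in X. \tag{2.3}$$
Define the self-adjoint operator $M_a$ on $W$ by
$$(M_ap,p')_W=(D_ap,D_ap')_Z+\varepsilon(A_ap,p')_X .$$
We fix an arbitrary $\varepsilon_0>0$ and assume $0<\varepsilon\le\varepsilon_0$.

**Proposition 2.1** *There are constants $k\ge1$ and $m,m'>0$ such that $|D_h|_{\mathcal L(W,Z)}\le k|h|_Q$ for $h\in Q$ and such that, for $a\in C_1$, the operator $D_a:W\to Z$ is bijective and*
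$$m|p|_W^2\le|D_ap|_Z^2\le(M_ap,p)_W\le m'|p|_W^2 .$$
*In case (O1) one can take $m=\nu^2$ and $m'=\mu(\mu+\varepsilon_0)$.*

**Proof:** Case (O1) follows from $\nu\le A_a\le\mu$ and $|A_h|\le|h|_{L^\infty}$.

In case (O2), the Laplacian is an isomorphism from $H^2\cap H_0^1$ onto $L^2$ [7, Theorem 9.15]. Let $1/\alpha'=1/2-1/\alpha$. The map $p\mapsto\nabla p$ is compact from $W$ to $L^{\alpha'}$. The formula $D_hp=-h\Delta p-\nabla h\cdot\nabla p$ gives the upper bounds. Since $C_1$ is bounded in $W^{1,\alpha}$, Ehrling's lemma yields
$$\nu|p|_W\le|D_ap|_Z+\frac\nu2|p|_W+c|p|_X ,$$
and the energy estimate gives $|p|_X\le c|D_ap|_Z$. This proves the lower bound. Finally, $D_a$ is an injective compact perturbation of the isomorphism $-a\Delta$, so it is onto. ∎

Put
$$r(a)=D_a^*(z-Bw(a))\in W,\qquad Th=D_h^*z\in W .$$
By (2.3), $(r(a),p)_W=(z,D_ap)_Z-\int_\Omega fp$. Hence $r$ is affine, and for $a\in C_1$
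$$r(a)=r(\bar a)+T(a-\bar a),\qquad|r(\bar a)|_W^2\le m'\delta^2,\qquad m|z-Bw(a)|_Z^2\le|r(a)|_W^2 . \tag{2.4}$$

**Proposition 2.2** *Let $a\in C_1$ and $p=M_a^{-1}r(a)$, and let $M_a'(h)$ be the derivative of $M_a$ in the direction $h\in Q$. Then*
$$\Phi(a)=\tfrac12\big(r(a),M_a^{-1}r(a)\big)_W, \tag{2.5}$$
$$\Phi'(a)h=(Th,p)_W-(D_ap,D_hp)_Z-\tfrac\varepsilon2(A_hp,p)_X, \tag{2.6}$$
$$\Phi''(a)(h,h)=\big|M_a^{-1/2}(Th-M_a'(h)p)\big|_W^2-|D_hp|_Z^2 . \tag{2.7}$$

**Proof:** By (2.3), $M_ap=D_a^*(D_ap+\varepsilon Bp)$. Since $D_a^*$ is injective, the function $u=w(a)+\varepsilon p$ satisfies $z-Bu=D_ap$. Thus
$$B^*(z-Bu)=A_ap=\varepsilon^{-1}A_a(u-w(a)),$$
which is the Euler equation of (2.1). The minimum equals $\frac12|D_ap|_Z^2+\frac\varepsilon2(A_ap,p)_X$, and this is (2.5).

The same argument applies in a neighborhood of $a$ in $Q$, so we may differentiate (2.5). The derivative of $p$ is $M_a^{-1}(Th-M_a'(h)p)$, and the second derivative of $M_a$ is $2D_h^*D_h$. This gives (2.6) and (2.7). ∎

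## 3 The reduced functional as $\beta\longrightarrow0$

Our estimates use the norm on $Q$ given by
$$\|h\|^2=|Th|_W^2+\beta|h|_Q^2 .$$
The letters $c$ and $\gamma$ denote positive constants that may change from line to line. They are independent of $\beta$, $\varepsilon$, $z$, the points and directions involved, and the number $\eta$ introduced below. **In case (O1) they depend only on $\nu$, $\mu$ and $\varepsilon_0$**, unless stated otherwise.

With $\ell(a)=\beta(\bar a-a^\sharp,a-\bar a)_Q$ we have
$$j(a)=\frac\beta2R^2+\Phi(a)+\frac\beta2|a-\bar a|_Q^2+\ell(a). \tag{3.1}$$
We first show that the negative part of $\ell$ is negligible.

**Proposition 3.1** *For every $\eta\in\,]0,1]$ there is $\bar\beta(\eta)\in\,]0,1]$ such that the conditions*
$$0<\beta\le\bar\beta(\eta),\qquad\delta^2\le\eta\beta \tag{3.2}$$
*imply $\ell(a)\ge-\eta\left(\|a-\bar a\|^2+\beta\right)$ for all $a\in C$.*

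**Proof:** Otherwise there are $\beta_i\to0$, data $z_i\to B\bar u$ and $h_i\in C-\bar a$ such that
$$(a^\sharp-\bar a,h_i)_Q>\eta\left(\beta_i^{-1}|D_{h_i}^*z_i|_W^2+|h_i|_Q^2+1\right).$$
It follows that $(h_i)$ is bounded and that $D_{h_i}^*z_i\to0$. Hence $D_{h_i}^*B\bar u\to0$. A weak cluster point $h$ of $(h_i)$ satisfies
$$\bar a+h\in C,\qquad D_h^*B\bar u=0,\qquad(a^\sharp-\bar a,h)_Q\ge\eta .$$
By (2.3) and the density of $W$ in $X$, we have $A_h\bar u=0$. So $\bar a+h$ also produces $\bar u$, and the definition of $\bar a$ gives $(a^\sharp-\bar a,h)_Q\le0$. This is a contradiction. ∎

For $\rho\in\,]0,1]$ define
$$K=\{a\in C:\ k^2\|a-\bar a\|^2\le\rho\beta\},\qquad\Lambda=\Big\{a\in C:\ j(a)\le\frac\beta2R^2+\eta\beta\Big\}.$$
Both sets are contained in $C_1$, and $K$ is convex. Put $\eta'=k^2\eta/\rho$, so that $\eta'\ge\eta$. Under (3.2), Proposition 3.1 gives
$$\delta^2\le\eta\beta\le\eta'\|a-\bar a\|^2,\qquad\ell(a)\ge-2\eta'\|a-\bar a\|^2\qquad\text{for }a\in C\setminus K. \tag{3.3}$$
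We shall fix $\rho$ first and then choose $\eta$ so that $\eta'$ is small.

**Proposition 3.2** *There is $\rho\in\,]0,1]$ such that, for all sufficiently small $\eta$, conditions (3.2) imply the following.*

*i) For $a\in K$ and $h\in Q$,*
$$j''(a)(h,h)\ge\gamma\|h\|^2,\qquad|D_h^*Bw(a)|_W\le c\|h\| .$$

*ii) $\Lambda\subset K$. The functional $j$ has a unique minimizer $a_*$ over $C$, and $j_*=j(a_*)$ satisfies*
$$-2\eta\beta\le j_*-\frac\beta2R^2\le\frac{\eta\beta}2 .$$

*iii) $\|a-a_*\|^2\le c\,(j(a)-j_*)$ for all $a\in C_1$.*

**Proof:** i) Let $\eta'\le1$ and $a\in K$. By (2.4), $k|r(a)|_W\le c\sqrt{\rho\beta}$. Hence
$$k|p|_W+k|z-Bw(a)|_Z\le c\sqrt{\rho\beta},$$
which gives the second inequality. Since $|M_a'(h)|\le ck|h|_Q$, we also have
$$|M_a'(h)p|_W+|D_hp|_Z\le c\sqrt{\rho\beta}\,|h|_Q .$$
Now (2.7) implies
$$j''(a)(h,h)\ge\frac1{2m'}|Th|_W^2+(1-c\rho)\beta|h|_Q^2 .$$
We fix $\rho$ so that $c\rho\le1/2$.

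ii) For $a\in C_1$, (2.4) and (2.5) give $\Phi(a)\ge\frac1{4m'}|T(a-\bar a)|_W^2-\frac12\delta^2$. By (3.1) and Proposition 3.1, for small $\eta$,
$$j(a)\ge\frac\beta2R^2+\gamma\|a-\bar a\|^2-2\eta\beta\qquad\text{for }a\in C_1 . \tag{3.4}$$
Thus $\|a-\bar a\|^2\le c\eta\beta$ on $\Lambda$, and $\Lambda\subset K$ if $\eta'$ is small.

The functional $j$ is coercive, and it is weakly lower semicontinuous because $Q$ embeds compactly in $L^\infty$. It therefore has a minimizer. Taking $u=\bar u$ in (2.1) shows that $j(\bar a)\le\frac\beta2R^2+\frac12\eta\beta$. So every minimizer lies in $\Lambda\subset K$, where $j$ is strictly convex. The lower bound for $j_*$ follows from (3.4).

iii) For $a\in K$ this follows from i) and the minimality of $a_*$. For $a\in C_1\setminus K$ and small $\eta'$, (3.3) and (3.4) give $j(a)-j_*\ge\gamma\|a-\bar a\|^2$. Moreover $\|a-a_*\|\le2\|a-\bar a\|$, because $a_*\in K$. ∎

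Outside $K$ we have no convexity. The next inequality takes its place, and it is the source of the number $\theta$.

**Proposition 3.3** *Let $a,\tilde a$ be measurable functions with values in $[\nu,\mu]$, and let $\theta\le1$. Then for all $p\in X$*
$$\mathcal Q(p):=(A_ap,A_{\tilde a}p)_X+\frac\varepsilon2(A_{a+\tilde a}p,p)_X\ \ge\ (1-\theta)\,\nu(\nu+\varepsilon)\,|p|_X^2 .$$

**Proof:** Put $\sigma=(a+\tilde a)/2$ and $b=(a-\tilde a)/2$. Then
$$\mathcal Q(p)=|A_\sigma p|_X^2+\varepsilon(A_\sigma p,p)_X-|A_bp|_X^2 . \tag{3.5}$$
Let $|p|_X=1$ and $s=(A_\sigma p,p)_X$, so that $\nu\le s\le|A_\sigma p|_X$. At every point, $|b|\le(\mu-\nu)/2$ and $|b|\le\sigma-\nu$. Consequently
$$|A_bp|_X^2\le\int_\Omega b^2|\nabla p|^2\le\frac{\mu-\nu}2(s-\nu).$$
The identity
$$s(s+\varepsilon)-\left(\sqrt\nu+\sqrt{\nu+\varepsilon}\right)^2(s-\nu)=\left(s-\nu-\sqrt{\nu(\nu+\varepsilon)}\right)^2 \tag{3.6}$$
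now shows that $|A_bp|_X^2\le\theta s(s+\varepsilon)$. Hence $\mathcal Q(p)\ge(1-\theta)s(s+\varepsilon)$. ∎

**Proposition 3.4** *Assume (O1) and $\theta\le\theta_0<1$. If $\eta$ is sufficiently small and (3.2) holds, then for every $a\in C\setminus K$, with $h=a-\bar a$,*
$$\|h\|^2+|A_hw(a)|_X^2+\big(j(a)-j_*\big)\le c\,j'(a)h .$$
*Here $c$ depends only on $\nu,\mu,\varepsilon_0$ and $\theta_0$.*

**Proof:** In this proof the constants may depend on $\theta_0$. Insert $Th=M_ap-r(\bar a)$ and $A_h=A_a-A_{\bar a}$ in (2.6). With $\tilde a=\bar a$ this gives
$$\Phi'(a)h=\mathcal Q(p)-(r(\bar a),p)_X . \tag{3.7}$$
By Proposition 3.3, Young's inequality, the bound $|p|_X\ge|r(a)|_X/m'$ and (2.4),
$$\Phi'(a)h\ge\gamma|Th|_X^2-c\delta^2 .$$
We have $j'(a)h=\Phi'(a)h+\beta|h|_Q^2+\ell(a)$. Write $\ell^+=\max(\ell(a),0)$. For small $\eta'$, (3.3) yields
$$j'(a)h\ge\gamma\|h\|^2+\ell^+ . \tag{3.8}$$

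Next, $\Phi(a)\le c(|Th|_X^2+\delta^2)$. So (3.1), (3.3) and Proposition 3.2 ii) give
$$j(a)-j_*\le c\|h\|^2+\ell^+ .$$
Finally, $A_hw(a)=A_{\bar a}(\bar u-w(a))$. By (2.4) and (3.3),
$$|A_hw(a)|_X\le\mu\left(\delta+|z-w(a)|_X\right)\le c\|h\| .$$
The last two estimates and (3.8) prove the claim. ∎

## 4 Convergence of the splitting algorithms

The algorithms below are those of [4] without the restriction to neighborhoods of the solution.

**Algorithm 4.1** (three blocks)

(i) Choose $u_0\in X$ and $q_0\in L^2(\Omega)^d$. For $n=1,2,\dots$ perform (ii)–(iv).

(ii) $a_n$ minimizes $J(\cdot,u_{n-1},q_{n-1})$ over $C$.

(iii) $q_n$ minimizes $J(a_n,u_{n-1},\cdot)$ over $Y_f$.

(iv) $u_n$ minimizes $J(a_n,\cdot,q_n)$ over $X$.

**Algorithm 4.2** (two blocks)

(i) Choose $u_0\in X$. For $n=1,2,\dots$ perform (ii)–(iii).

(ii) $(a_n,q_n)$ minimizes $J(\cdot,u_{n-1},\cdot)$ over $C\times Y_f$.

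(iii) $u_n$ minimizes $J(a_n,\cdot,q_n)$ over $X$.

The function $|q|^2/a$ is jointly convex. Hence $a\mapsto J(a,u,q)$ and $a\mapsto J(a,u,q(a))$ are continuous and strongly convex on $C$, and every step has a unique solution. In both algorithms
$$(u_n,q_n)=(u(a_n),q(a_n))\qquad\text{for }n\ge1 .$$

We write
$$E_a(h)=\int_\Omega h^2|\nabla w(a)|^2\ \text{ for Algorithm 4.1},\qquad E_a(h)=|A_hw(a)|_X^2\ \text{ for Algorithm 4.2},$$
and
$$\tau=\begin{cases}\varepsilon&\text{for Algorithm 4.2 and (O1)},\\ \varepsilon\sqrt\beta&\text{for Algorithm 4.2 and (O2)},\\ \varepsilon\beta&\text{for Algorithm 4.1}.\end{cases}$$
In estimates for Algorithm 4.1 the constants may also depend on $k$ and $|F|_X$.

**Proposition 4.1** *Let $n\ge1$, $a=a_n$ and $a+h\in C$. Then*
$$j(a_{n+1})\le j(a)+j'(a)h+\frac\beta2|h|_Q^2+\frac1{2\varepsilon\nu}E_a(h).$$

**Proof:** The coefficient $a_{n+1}$ minimizes $S(\cdot,a)$ over $C$, where
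$$S(a',a)=J(a',u(a),q(a))\quad\text{or}\quad S(a',a)=J(a',u(a),q(a')),$$
for Algorithm 4.1 or 4.2 respectively. Since $j\le S(\cdot,a)$, we have $j(a_{n+1})\le S(a+h,a)$. With $w=w(a)$,
$$\frac1{a+h}=\frac1a-\frac h{a^2}+\frac{h^2}{a^2(a+h)},$$
$$(F,A_{a+h}^{-1}F)_X=(F,w)_X-(A_hw,w)_X+(A_hw,A_{a+h}^{-1}A_hw)_X .$$
In view of (2.2), the difference $S(a+h,a)-j(a)-j'(a)h-\frac\beta2|h|_Q^2$ equals
$$\frac1{2\varepsilon}\int_\Omega\frac{h^2|\nabla w|^2}{a+h}\qquad\text{or}\qquad\frac1{2\varepsilon}(A_hw,A_{a+h}^{-1}A_hw)_X . \tag{4.1}$$
It remains to use $a+h\ge\nu$. ∎

**Proposition 4.2** *Assume (O1) or (O2), let $\eta$ be sufficiently small, and let (3.2) hold. If $n\ge1$ and $a_n\in K$, then*
$$j(a_{n+1})-j_*\le(1-\gamma\tau)\,(j(a_n)-j_*). \tag{4.2}$$

**Proof:** Put $a=a_n$. We first show that
$$\beta|h|_Q^2+\frac1{\varepsilon\nu}E_a(h)\le\frac c\tau\|h\|^2\qquad\text{for all }h\in Q. \tag{4.3}$$
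Since $\tau\le\varepsilon_0$, only the second term needs attention.

- For Algorithm 4.1, $E_a(h)\le c|h|_Q^2\le c\beta^{-1}\|h\|^2$. This holds for every $a\in C$.
- For Algorithm 4.2 and (O1), $E_a(h)=|D_h^*Bw(a)|_W^2\le c\|h\|^2$ by Proposition 3.2 i).
- For Algorithm 4.2 and (O2), $w(a)=D_a^{-1}f$ is bounded in $W$. The function $y=A_hw(a)$ solves $-\Delta y=D_hw(a)$, so $y\in W$ and $|y|_W\le c|h|_Q$. By (2.3) and Proposition 3.2 i),
$$E_a(h)=(A_hy,w(a))_X=(y,D_h^*Bw(a))_W\le c|h|_Q\|h\|\le c\beta^{-1/2}\|h\|^2 .$$

This proves (4.3). Now take $h=a_*-a$. Strong convexity on $K$ gives $j'(a)h\le j_*-j(a)-\frac\gamma2\|h\|^2$. Proposition 4.1, applied to $th$ with $0\le t\le1$, yields
$$j(a_{n+1})\le j(a)-t\,(j(a)-j_*)-\frac t2\Big(\gamma-\frac{ct}\tau\Big)\|h\|^2 .$$
Choose $t=\tau\min(\gamma/c,1/\varepsilon_0)$. ∎

We come to the main result.

**Theorem 4.1** *Assume (O1), and fix $\varepsilon_0>0$ and $\theta_0<1$. There are positive constants $\eta,\bar\beta,\gamma,c$ with the following property. If*
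$$0<\varepsilon\le\varepsilon_0,\qquad\theta\le\theta_0,\qquad0<\beta\le\bar\beta,\qquad\delta^2\le\eta\beta,$$
*then $J$ has a unique minimizer $(a_*,u_*,q_*)$, and $a_*$ is the only stationary point of $j$ on $C$. For either algorithm and every starting point, (4.2) holds for all $n\ge1$, and*
$$\beta|a_n-a_*|_Q^2\le c\,(1-\gamma\tau)^{n-1}\big(j(a_1)-j_*\big). \tag{4.4}$$
*In particular $(a_n,u_n,q_n)$ converges linearly to $(a_*,u_*,q_*)$ in $Q\times H_0^1\times H(\operatorname{div})$.*

*For Algorithm 4.2 we have $\tau=\varepsilon$, and $\gamma$ and $c$ depend only on $\nu,\mu,\varepsilon_0$ and $\theta_0$.*

**Proof:** Choose $\eta$ so that Propositions 3.2, 3.4 and 4.2 apply, and let $\bar\beta=\bar\beta(\eta)$. A stationary point $a$ satisfies $j'(a)(a-\bar a)\le0$. By Proposition 3.4 it lies in $K$, and by strict convexity on $K$ it equals $a_*$.

If $a_n\in K$, then (4.2) is Proposition 4.2. Suppose that $a=a_n\notin K$, and put $h=a-\bar a$. For Algorithm 4.2, Proposition 3.4 gives
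$$\beta|h|_Q^2+\frac1{\varepsilon\nu}E_a(h)\le\frac c\tau\,j'(a)h .$$
The same inequality holds for Algorithm 4.1, since there $E_a(h)\le c\beta^{-1}\|h\|^2$. Apply Proposition 4.1 to $-th$ with $t=\tau\min(1/c,1/\varepsilon_0)$. Using Proposition 3.4 once more, we get
$$j(a_{n+1})\le j(a)-\frac t2\,j'(a)h\le j(a)-\gamma\tau\,(j(a)-j_*).$$

So (4.2) holds for all $n\ge1$, and (4.4) follows from Proposition 3.2 iii). The maps $u(\cdot)$ and $q(\cdot)$ are Lipschitz and $\operatorname{div}q_n=f$, which gives the convergence of $u_n$ and $q_n$. ∎

The second theorem places no restriction on $\theta$. It contains the local convergence studied in [4], now with a rate, with noise, and with no relation between $\varepsilon$ and $\beta$.

**Theorem 4.2** *Assume (O1) or (O2), and fix $\varepsilon_0>0$. There are positive constants $\eta,\bar\beta,\gamma,c$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $0<\beta\le\bar\beta$ and $\delta^2\le\eta\beta$, then $J$ has a unique minimizer $(a_*,u_*,q_*)$. For either algorithm, (4.2) and (4.4) hold for all $n\ge1$ provided that*
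$$j(a_1)\le\frac\beta2R^2+\eta\beta . \tag{4.5}$$
*Condition (4.5) holds for all starting points in a neighborhood of $(u_*,q_*)$ in $X\times Y_f$. For Algorithm 4.2 it also holds whenever*
$$|Bu_0-z|_Z^2+\frac\mu\varepsilon|u_0-\bar u|_X^2\le2\eta\beta . \tag{4.6}$$
*In particular, Algorithm 4.2 may be started at $u_0=z$ if the data are exact, or if (O1) holds and in addition $\mu\delta^2\le2\eta\varepsilon\beta$.*

**Proof:** The sequence $j(a_n)$ is nonincreasing. Under (4.5) all iterates therefore lie in $\Lambda\subset K$, and Propositions 4.2 and 3.2 apply.

If $q_0\in Y_f$, then $j(a_1)\le J(a_*,u_0,q_0)$ for both algorithms. The right-hand side is continuous in $(u_0,q_0)$. At $(u_*,q_*)$ it equals $j_*\le\frac\beta2R^2+\frac12\eta\beta$. This proves the statement on neighborhoods.

For Algorithm 4.2 we also have
$$j(a_1)\le J(\bar a,u_0,q(\bar a))=\frac\beta2R^2+\frac12|Bu_0-z|_Z^2+\frac1{2\varepsilon}\int_\Omega\bar a|\nabla(u_0-\bar u)|^2,$$
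so (4.6) implies (4.5). ∎

**Remark 4.1** By (3.4), $|a_*-\bar a|_Q^2\le c\eta$, and $\eta$ can be taken as small as we wish. Hence $a_*\to\bar a$ in $Q$ as $\beta\to0$ and $\delta^2/\beta\to0$, also when $\varepsilon$ is kept fixed. For $H_0^1$ data and any contrast one may therefore choose $\varepsilon=(\mu-\nu)/2$. This gives a convergent regularization method, and Algorithm 4.2 computes its solution from any starting point at a rate that depends only on $\nu$ and $\mu$.

## 5 Optimality of the hypotheses and of the rates

We first show that the threshold $\theta=1$ in Theorem 4.1 cannot be raised.

**Theorem 5.1** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be any bounded domain, and let $\nu,\mu,\varepsilon$ be such that $\theta>1$. There are a partition of $\Omega$ into three sets $\Omega_0,\Omega_1,\Omega_2$ of positive measure, a source $f\in C_c^\infty(\Omega)$ and data $z\in X$ with the following properties. Let $Q$ be the space of functions that are constant on each $\Omega_i$, with any scalar product, and consider (O1). Then $z=w(\tilde a)$ for some $\tilde a\in C$. For every $a^\sharp\in Q$ and all sufficiently small $\beta$, the coefficient $a=(\nu,\mu,\nu)$ is a strict local minimizer of $j$ on $C$ that is not global. For a nonempty open set of starting points, both algorithms give $a_n=a$ for all $n\ge1$.*

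**Proof:** We identify $C$ with $[\nu,\mu]^3$. Put
$$\tilde a=(\nu+\kappa,\nu,\mu),\qquad h=a-\tilde a,$$
where $\kappa\ge0$ is small. If $F=A_{\tilde a}z$, then by (2.6)
$$\partial_i\Phi(a)=\int_{\Omega_i}\nabla p\cdot\nabla\Big(z-A_ap-\frac\varepsilon2p\Big),\qquad(A_a^2+\varepsilon A_a)p=A_hz . \tag{5.1}$$
Our aim is to give these three numbers the signs $(+,-,+)$.

We begin with a periodic one-dimensional model. A *cell* is a partition of $\mathbb R/\mathbb Z$ into intervals $I_0,I_1,I_2$, one of which may be empty. Let $\mathcal V$ be the space of functions of mean zero that are constant on each $I_i$, with the $L^2$ scalar product. Regard $b\in\mathbb R^3$ as a function on the cell, and define $\mathcal A_bV=bV-\int bV$ for $V\in\mathcal V$. To $\zeta\in\mathcal V$ we associate $P\in\mathcal V$ and $g\in\mathbb R^3$ by
$$g_i=\int_{I_i}P\Big(\zeta-\mathcal A_aP-\frac\varepsilon2P\Big),\qquad(\mathcal A_a^2+\varepsilon\mathcal A_a)P=\mathcal A_h\zeta . \tag{5.2}$$
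Let $\mathcal G$ be the set of finite sums of such vectors $g$, over all cells and all $\zeta$. It is a convex cone.

*Step 1: for small $\kappa>0$, some $g\in\mathcal G$ satisfies $g\cdot h<0$.* First let $\kappa=0$. Put
$$L=\frac{\mu-\nu}2,\qquad y=\sqrt{\nu(\nu+\varepsilon)},\qquad s=\nu+y .$$
Since $\theta>1$, we have $y<L$. Choose the cell with $|I_0|=y/L$ and $|I_1|=|I_2|$. Let $\sigma=(a+\tilde a)/2$, $b=h/2$ and
$$P=\frac1{\sigma-s}=\Big(-\frac1y,\ \frac1{L-y},\ \frac1{L-y}\Big).$$
Both $P$ and $bP$ have mean zero. Moreover $\sigma P=sP+1$ and $b^2=L(\sigma-\nu)$. Thus
$$\mathcal A_\sigma P=sP,\qquad|\mathcal A_bP|^2=\int b^2P^2=L(s-\nu)|P|^2 .$$

The operator $\mathcal A_h$ is injective on $\mathcal V$. Indeed, if $hV$ is constant, the constant is zero because $h=0$ on $I_0$. Then $V=0$ on $I_1\cup I_2$, and so $V=0$. Hence there is $\zeta\in\mathcal V$ for which (5.2) produces this $P$. The algebra of (3.7) and (3.5), followed by (3.6), gives
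$$g\cdot h=\big[s(s+\varepsilon)-L(s-\nu)\big]|P|^2=(1-\theta)s(s+\varepsilon)|P|^2<0 .$$
With the same cell and the same $\zeta$, this inequality persists for small $\kappa>0$. We fix such a $\kappa<\mu-\nu$. The signs of $h$ are now $(-,+,-)$.

*Step 2: some $g\in\mathcal G$ has the signs $(+,-,+)$.* Let $i\in\{0,2\}$ and $0<t<1$. Take the cell with $|I_i|=1-t$ and $|I_1|=t$, and let $\zeta=t$ on $I_i$ and $\zeta=t-1$ on $I_1$. For every $b\in\mathbb R^3$,
$$\mathcal A_b\zeta=b(t)\zeta,\qquad b(t)=tb_i+(1-t)b_1 .$$
With $\mathbf e_0,\mathbf e_1,\mathbf e_2$ the standard basis of $\mathbb R^3$, (5.2) becomes
$$g=\pi\Big(1-\big(a(t)+\tfrac\varepsilon2\big)\pi\Big)\,t(1-t)\,\big(t\mathbf e_i+(1-t)\mathbf e_1\big),\qquad\pi=\frac{h(t)}{a(t)(a(t)+\varepsilon)} .$$
Since $h_ih_1<0$, the function $h(t)$ changes sign at some $t_i\in\,]0,1[$, and so does the scalar factor in $g$. Normalize $g$ and let $t\to t_i$ from either side. This shows that
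$$\pm\big(t_i\mathbf e_i+(1-t_i)\mathbf e_1\big)\in\overline{\mathcal G},\qquad i=0,2 .$$
These vectors span the plane $h^\perp$. Together with Step 1, it follows that $\overline{\mathcal G}$ contains the half-space $\{g\cdot h\le0\}$, and in particular $-h$. So some finite sum $g=\sum_lg^l$ of vectors (5.2) has the signs $(+,-,+)$. We denote the corresponding objects by $I_i^l$, $\mathcal V^l$, $\zeta^l$ and $P^l$.

*Step 3: realization in $\Omega$.* Choose disjoint open cubes $\omega_l\subset\Omega$ and a number $0<\xi<1$. Choose $\phi_l\in C_c^\infty(\omega_l)$ with
$$|\partial_2\phi_l|_{L^2}=1,\qquad|\partial_1\phi_l|_{L^2}\le\xi .$$
A normalized cut-off function that oscillates rapidly in $x_2$ has these properties. Put $\chi_l=\partial_2\phi_l$.

For a large integer $N$, assign $x\in\omega_l$ to $\Omega_i$ if $Nx_1\in I_i^l$ modulo 1, and assign the rest of $\Omega$ to $\Omega_0$. For $V=(V^l)$ with $V^l\in\mathcal V^l$, let $\hat V^l$ be the periodic primitive of $V^l$ with mean zero, and define
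$$\mathcal L_NV=\frac1N\sum_l\chi_l(x)\,\hat V^l(Nx_1)\in X .$$
With $e$ the unit vector in the direction $x_1$, we have in $L^2$
$$\nabla\mathcal L_NV=\sum_l\chi_lV^l(Nx_1)\,e+O(1/N), \tag{5.3}$$
and therefore, for $b\in\mathbb R^3$,
$$b\,\nabla\mathcal L_NV-\nabla\mathcal L_N\mathcal A_bV=\sum_l\Big(\int bV^l\Big)\chi_l\,e+O(1/N).$$
For every $v\in X$,
$$\Big|\int_\Omega\chi_l\,\partial_1v\Big|=\Big|\int_\Omega\partial_1\phi_l\,\partial_2v\Big|\le\xi|v|_X .$$
Write $\approx$ for equality up to an error whose norm has upper limit at most $c\xi$ as $N\to\infty$, with $c$ independent of $\xi$. We have shown that
$$A_b\mathcal L_NV\approx\mathcal L_N\mathcal A_bV\quad\text{in }X .$$

Take $z=\mathcal L_N\zeta$ and $F=A_{\tilde a}z$. Then $(A_a^2+\varepsilon A_a)\mathcal L_NP\approx A_hz$. Since $\nu\le A_a\le\mu$, the function $p$ in (5.1) satisfies $p\approx\mathcal L_NP$ and $A_ap\approx\mathcal L_N\mathcal A_aP$. Rapidly oscillating periodic functions converge weakly to their means, and $\int\chi_l^2=1$. So (5.1) and (5.3) give
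$$\partial_i\Phi(a)\approx\sum_lg_i^l=g_i .$$
Fix $\xi$ small and then $N$ large. The numbers (5.1) then have the signs $(+,-,+)$, and in particular each $\Omega_i$ has positive measure. These numbers depend continuously on $z\in X$. As $C_c^\infty(\Omega)$ is dense in $H^{-1}(\Omega)$, we may perturb $F$ so that it represents some $f\in C_c^\infty(\Omega)$, and take $z=A_{\tilde a}^{-1}F$, without changing the signs.

*Step 4: conclusion.* For small $\beta$, the partial derivatives of $j$ at the vertex $a=(\nu,\mu,\nu)$ have the signs $(+,-,+)$. So $a$ is a strict local minimizer on $C$. Since $p\ne0$, we have $\Phi(a)>0=\Phi(\tilde a)$, and hence $j(a)>j(\tilde a)$ for small $\beta$.

If $(u_0,q_0)$ is close to $(u(a),q(a))$, the convex function of the coefficient that is minimized in the first step has partial derivatives of the same signs at $a$. Thus $a_1=a$, and by induction $a_n=a$ for all $n$. ∎

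We turn to the rates.

**Proposition 5.1** *Let $\partial\Omega$ be smooth and let $Q=H^s(\Omega)$ with an integer $s>d/2$. Let $a^\sharp=\bar a$ be a constant in $]\nu,\mu[$. Let $\bar u\in C_c^\infty(\Omega)$ equal $x_1$ on some ball, and put $f=-\bar a\Delta\bar u$ and $z=B\bar u$. Suppose that, for some $\lambda\in\,]0,1]$,*
$$j(a_2)-j_*\le(1-\lambda)(j(a_1)-j_*)$$
*for all starting points near $(u_*,q_*)$. Then, for small $\beta$ and with $c$ independent of $\beta$ and of $\varepsilon\le\varepsilon_0$:*

*i) $\lambda\le c\,\varepsilon$ for both algorithms and both observations;*

*ii) $\lambda\le c\,\varepsilon\beta^{1/(s+1)}$ for Algorithm 4.2 with (O2), and for Algorithm 4.1 with either observation if $d\ge2$.*

**Proof:** Here $a_*=\bar a$ is an interior point of $C$, $j_*=0$ and $r(\bar a)=0$. Let $G=j''(\bar a)$, and let $H$ be the Hessian of $S(\cdot,\bar a)$ at $\bar a$. Then $H\ge G\ge\beta I$, and by (2.7) and (4.1)
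$$G(h,h)\le c\|h\|^2,\qquad H(h,h)\ge\frac1{\varepsilon\mu}E_{\bar a}(h).$$

The derivative of $S(\cdot,a)$ at $a$ is $j'(a)$. By the implicit function theorem, the map $a_n\mapsto a_{n+1}$ is therefore smooth near $\bar a$, with derivative $U=I-H^{-1}G$ at $\bar a$. This operator is self-adjoint for the scalar product $G$, and its spectrum contains $1-\lambda_0$, where
$$\lambda_0=\inf_{h\neq0}\frac{G(h,h)}{H(h,h)} .$$
Start from $(u(\bar a+th),q(\bar a+th))$ and let $t\to0$. The hypothesis gives $G(U^2h,U^2h)\le(1-\lambda)G(Uh,Uh)$ for all $h$. Hence $(1-\lambda_0)^2\le1-\lambda$, and
$$\lambda\le2\lambda_0\le c\,\varepsilon\,\frac{|Th|_W^2+\beta|h|_Q^2}{E_{\bar a}(h)}\qquad\text{whenever }E_{\bar a}(h)>0. \tag{5.4}$$
The choice $h=1$ proves i).

For ii), let $\chi\ne0$ be smooth with compact support in the ball. If $h$ is supported there, then $(Th,p)_W=\int_\Omega h\,\partial_1p$.

- For Algorithm 4.2 and (O2), take $h=\chi\sin(Nx_1)$. One integration by parts gives $|Th|_W\le c/N$. Testing $A_h\bar u$ with $N^{-1}\chi\cos(Nx_1)$ shows that $E_{\bar a}(h)$ stays bounded away from zero for large $N$.
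- For Algorithm 4.1, take $h=\chi\sin(Nx_2)$. Integrating by parts in $x_1$ and then in $x_2$ gives $|Th|_W\le c/N$. Moreover $E_{\bar a}(h)=\int h^2\to\frac12\int\chi^2$.

In both cases (5.4) gives $\lambda\le c\,\varepsilon(N^{-2}+\beta N^{2s})$. Take $N=\beta^{-1/(2s+2)}$. ∎

**Remark 5.1** The noise condition cannot be relaxed to $\delta^2\le\eta\beta$ with arbitrary $\eta$. Take (O1), $f=0$, $Q=\mathbb R$ and $|z|_X^2=\eta\beta$. By (2.5),
$$j(a)=\frac\beta2\Big(\frac{\eta a}{a+\varepsilon}+(a-a^\sharp)^2\Big).$$
For fixed $\varepsilon$ and large $\eta$ this function is strictly concave on $[\nu,\mu]$. For one value of $a^\sharp$ both endpoints are then global minimizers, whatever $\beta$ is.

To summarize, the order $\varepsilon$ obtained for Algorithm 4.2 with $H_0^1$ data is exact. The order $\varepsilon\sqrt\beta$ for $L^2$ data is attained when $d=s=1$. Algorithm 4.1 has in general no rate independent of $\beta$, so minimizing jointly in $a$ and $q$ brings a real gain. We have not determined the exact power of $\beta$ for Algorithm 4.1, nor the behavior at $\theta=1$. It also remains open whether the threshold can be raised when $Q$ is required to be a Sobolev space.
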